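# A short proof of exponential convergence for lifted supervised dictionary learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised dictionary learning (SDL) can be lifted to a rank-constrained problem with a convex objective. The main theorem of Lee, Lyu, and Yao asserts that low-rank projected gradient descent converges exponentially for such problems when the condition number is below $3$. First, we give a half-page proof, based on cancelling one block in a $2\times2$ block matrix. It also improves the rate and allows every condition number below $2+\sqrt5$. Second, we show by counterexamples that the printed theorem needs three corrections, and we determine the best possible error constant. Third, we derive the filter-based and feature-based SDL guarantees from a single computation.

## 1. Introduction

Supervised dictionary learning looks for a few latent features that both reconstruct a data set and predict its labels. Its training problem is nonconvex in four matrix factors. Lee, Lyu, and Yao [LLY22] observed that the objective is a convex function of one low-rank matrix and one auxiliary variable. Their global guarantees all rest on a theorem about *low-rank projected gradient descent* (LPGD), [LLY22, Thm. 4.2], which is the subject of this paper.

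The difficulty lies in the rank-$r$ truncation, which is nonlinear and can increase distances. At each step it acts on the target plus two errors. The optimization error must be measured in the Frobenius norm, and the statistical error in the operator norm. The proof in [LLY22] builds a subspace from three singular value decompositions, introduces an auxiliary iterate in it, and proves a lemma showing that the auxiliary iterate has the right truncation.

We replace these steps by one observation. Let $P$ project onto the column space of the best rank-$r$ approximation of $Y$, and let $Q$ project onto the row space of the target. The matrix $PY$ approximates $Y$ at least as well as $YQ$ does. Cancelling the block that the two residuals share gives
$$\|(I-P)YQ\|_F\le\|PY(I-Q)\|_F. \tag{1}$$
The target does not contribute to the right-hand side. Both errors can now be handled by the triangle inequality.

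### 1.1. Contribution

1. (*A short proof.*) We prove exponential convergence of LPGD with a general convex constraint and an auxiliary variable (Theorem 4.1). The entire proof is Section A.1. It uses no singular value decomposition, auxiliary iterate, or matrix perturbation theorem.

2. (*The correct statement.*) As printed, [LLY22, Thm. 4.2] is false (Section 4.2). We work under the curvature condition that its proof uses and that its applications check. Under this condition our bounds improve on everything that proof yields. We also obtain the printed error bound for every value of the rate at which it is true (Theorem 4.2).

3. (*Consequences for SDL.*) We recover the two SDL convergence theorems [LLY22, Thms. 4.4, 4.5] with the corresponding corrections (Theorem 4.3). We do not revisit the block coordinate descent or statistical results of [LLY22].

### 1.2. Related works

LPGD extends the singular value projection of [JMD10]. The subspace argument of [LLY22] comes from [WZG17], and the later paper [LLY23] also proceeds through auxiliary iterates.

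The shortest earlier argument we know for such iterations is Foucart's expansion of the square in the best approximation inequality [Fou12]; see [XY21, Lem. 1] for matrices. Adapted to our setting, it handles stationary targets at the rate of [LLY22]. For general targets it gives the coefficients $2\sqrt{2r}$ and $2$ in place of $\sqrt{3r}$ and $1$ in (6) below, so it does not reach that bound at any rate.

Our lemma has two close predecessors. For sparse vectors, hard thresholding increases the distance to the target by at most the golden ratio. This is due to Shen and Li [SL18] and Zhao and Luo [ZL20], and our estimate (8) is a matrix analogue of the one in [ZL20, Lems. 2.1, 2.2]. Inequality (1) imitates the cancellation of the common part of two supports in [Fou11]. A matrix version of the bound of [SL18], with a larger constant, appears in [FS19].

For matrices, Luo, Han, and Zhang [LHZ21] proved a truncation bound with the sharp constant $\sqrt5$, using duality for truncated Schatten norms. We use their splitting of the error along $P$, and our lower bound extends their example. Applied directly, their bound gives a contraction factor $\sqrt5/2$ times that of [LLY22], which is too large. Since truncation is nonlinear, the golden ratio bound and the $\sqrt5$ bound cannot simply be added. Lemma A.1 obtains both at once from (1).

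### 1.3. Notations

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $|\cdot|$ for the Euclidean norm of a vector. Points of $\mathcal E=\mathbb R^{d_1\times d_2}\times\mathbb R^{d_3\times d_4}$ are written $Z=[X,\Gamma]$, with $\|Z\|^2=\|X\|^2+\|\Gamma\|^2$ and $\operatorname{rank}Z:=\operatorname{rank}X$.

The matrix $\Pi_r(X)$ is any nearest matrix to $X$ of rank at most $r$, and $\Pi_r(Z):=[\Pi_r(X),\Gamma]$. Projection onto a closed convex set $\Theta$ is denoted $\Pi_\Theta$. For an orthogonal projection $P$ we put $P^\perp=I-P$. Finally,
$$\varphi=\frac{1+\sqrt5}{2},\qquad F=\begin{bmatrix}1&1&0\\1&0&0\\0&0&1\end{bmatrix}.$$
The symmetric matrix $F$ has eigenvalues $\varphi$, $-1/\varphi$, and $1$, so $\|F\|_2=\varphi$.

## 2. Problem formulation and background

### 2.1. Constrained and augmented low-rank estimation

Let $f:\mathcal E\to\mathbb R$ be twice continuously differentiable and let $\Theta\subseteq\mathcal E$ be closed and convex. The problem is to minimize $f(Z)$ subject to $Z\in\Theta$ and $\operatorname{rank}Z\le r$.

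Throughout, the *target* $Z^\star=[X^\star,\Gamma^\star]$ is an arbitrary point of $\Theta$ of rank at most $r$. It is *stationary* if $\langle\nabla f(Z^\star),Z-Z^\star\rangle\ge0$ for all $Z\in\Theta$.

### 2.2. Supervised dictionary learning

Consider data $X_{\rm data}\in\mathbb R^{p\times n}$, covariates $X_{\rm aux}\in\mathbb R^{q\times n}$, labels $y_1,\dots,y_n$, and twice continuously differentiable losses $\ell(y_i,\cdot):\mathbb R^\kappa\to\mathbb R$. Both lifted SDL objectives have the form
$$f(Z)=\sum_{i=1}^n\ell\big(y_i,U^T\Phi[:,i]\big)+\xi\|X_{\rm data}-B\|^2+\nu\|U\|^2, \tag{2}$$
where $B\in\mathbb R^{p\times n}$, $\Gamma\in\mathbb R^{q\times\kappa}$, and $\xi,\nu\ge0$. With semicolons denoting vertical stacking, the two models are:

* **(SDL-filt)** $A\in\mathbb R^{p\times\kappa}$, $X=[A,B]$, $U=[A;\Gamma]$, $\Phi=[X_{\rm data};X_{\rm aux}]$.
* **(SDL-feat)** $A\in\mathbb R^{\kappa\times n}$, $X=[A;B]$, $U=[A^T;\Gamma]$, $\Phi=[I_n;X_{\rm aux}]$.

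The vectors $a_i=U^T\Phi[:,i]$ are the *activations*. Factoring $X$ recovers the dictionary, the codes, and the regression coefficients.

## 3. Algorithm

Fix a stepsize $\tau>0$ and an initial point $Z_0$. LPGD is the iteration
$$Z_t=\Pi_r\big(T(Z_{t-1})\big),\qquad T(Z):=\Pi_\Theta\big(Z-\tau\nabla f(Z)\big). \tag{3}$$
The error and the gradient mapping at the target are
$$e_t:=\|Z_t-Z^\star\|,\qquad[\Delta X^\star,\Delta\Gamma^\star]:=\tau^{-1}\big(Z^\star-T(Z^\star)\big).$$

## 4. Statement of Results

### 4.1. Exponential convergence of low-rank PGD

Fix $0<\mu\le L$ and put
$$\eta:=\max\big(|1-\tau\mu|,\,|1-\tau L|\big),\qquad\theta:=\varphi\eta.$$

**A1** (Curvature). *We have $\mu I\preceq\nabla^2f\preceq LI$ on the segment from $Z^\star$ to $Z_t$, for every $t\ge0$.*

If $\operatorname{rank}Z_0\le r$, it suffices to have these bounds at all points of rank at most $2r$.

**Theorem 4.1** (Exponential convergence of LPGD). *Assume A1 and $\theta<1$.*

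**(i)** *For all $t\ge1$,*
$$e_t\le\theta^te_0+\frac{\tau}{1-\theta}\sqrt{5r\|\Delta X^\star\|_2^2+\|\Delta\Gamma^\star\|^2}. \tag{4}$$

**(ii)** *If $Z^\star$ is stationary, then $e_t\le\theta^te_0$ and*
$$f(Z_t)-f(Z^\star)\le\Big(\|\nabla f(Z^\star)\|+\frac L2\theta^te_0\Big)\theta^te_0.$$

The condition $\theta<1$ means $\frac1{\varphi^2\mu}<\tau<\frac\varphi L$. Such stepsizes exist exactly when $L/\mu<\varphi^3=2+\sqrt5$. Convergence can fail for $\theta>1$ (Example B.3).

### 4.2. Comparison with the printed theorem

The statement in [LLY22] takes $L/\mu<3$ and $\tau\in(\frac1{2\mu},\frac3{2L})$, so that its rate $\rho:=2\eta$ is less than $1$. Since $\theta\le\rho$, Theorem 4.1 covers this whole range. The printed hypothesis is
$$\frac\mu2\|Z'-Z\|^2\le f(Z')-f(Z)-\langle\nabla f(Z),Z'-Z\rangle\le\frac L2\|Z'-Z\|^2 \tag{5}$$
for all $Z,Z'$ of rank at most $r$. The printed conclusions are
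$$e_t\le\rho^te_0+\frac\tau{1-\rho}\Big(\sqrt{3r}\,\|\Delta X^\star\|_2+\|\Delta\Gamma^\star\|\Big) \tag{6}$$
and, for stationary $Z^\star$, the bounds $e_t\le\rho^te_0$ and
$$f(Z_t)-f(Z^\star)\le\big(\|\nabla f(Z^\star)\|+L\rho^t\big)\rho^te_0. \tag{7}$$
Three corrections are needed.

1. (*The hypothesis.*) Under (5) alone, LPGD can cycle forever, even without constraints (Example B.1). The proof in [LLY22] integrates the Hessian from $Z^\star$ to an iterate and takes its eigenvalues to lie in $[\mu,L]$. This is A1. If $\Theta$ constrains only $\Gamma$ and $\operatorname{rank}Z_0\le r$, one may instead assume (5) at rank $3r$ (Remark A.2).

2. (*The objective bound.*) In (7), $L\rho^t$ should read $L\rho^te_0$ (Example B.2). Theorem 4.1(ii) implies the corrected bound.

3. (*The error constant.*) The proof in [LLY22] drops a factor of $2$, and yields (6) only with its second term doubled. Inequality (4) always implies this doubled bound. It implies (6) itself whenever $\sqrt5/(1-\theta)\le\sqrt3/(1-\rho)$, in particular for $\rho\ge0.604$. For $\rho\le0.58$, (6) is false even under A1.

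The next result justifies the last claim and decides every value of $\rho$.

**Theorem 4.2** (The optimal error constant). *For $0\le\eta<1/\varphi$, the equation*
$$c=\max_{u\in\mathbb R^3,\ |u|\le\eta c}\big|F\big(u+(1,1,0)\big)\big|$$
*has a unique solution $c=c(\eta)\ge0$, and the following hold.*

**(i)** $\sqrt5/(1-\sqrt{5/2}\,\eta)\le c\le\sqrt5/(1-\varphi\eta)$.

**(ii)** *Under A1, for all $t\ge1$,*
$$e_t\le\theta^te_0+\tau c\sqrt r\,\|\Delta X^\star\|_2+\frac\tau{1-\theta}\|\Delta\Gamma^\star\|.$$

**(iii)** *For every $r\ge1$ and $\varepsilon\in(0,1)$ there is an unconstrained quadratic problem satisfying A1, with $\tau=1$ and the given $\eta$, such that $\|\Delta X^\star\|_2=1+\varepsilon$, $\Delta\Gamma^\star=0$, and $e_t=c\sqrt r$ for all $t$.*

Thus (6) follows from (ii) if $c(\rho/2)\le\sqrt3/(1-\rho)$, and otherwise (iii) refutes it for small $\varepsilon$ and large $t$. By (i), the second case includes all $\rho\le0.58$.

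### 4.3. Exponential convergence of weakly constrained SDL

The following condition corresponds to assumptions A2 and A4 of [LLY22].

**A2** (Bounded activation and information). *There are $M,\alpha^-,\alpha^+>0$ such that all activations at $Z^\star$ and at the iterates have norm at most $M$, and $\alpha^-I\preceq\nabla_a^2\ell(y_i,a)\preceq\alpha^+I$ for all $i$ and all $|a|\le M$.*

**Theorem 4.3** (Exponential convergence of LPGD for SDL). *For either model in (2), A2 implies A1 whenever*
$$0<\mu\le\min\big(2\xi,\ 2\nu+\alpha^-\lambda_{\min}(\Phi\Phi^T)\big),\qquad L\ge\max\big(2\xi,\ 2\nu+\alpha^+\lambda_{\max}(\Phi\Phi^T)\big).$$
*Hence Theorems 4.1 and 4.2(ii) apply for every $\tau\in(\frac1{\varphi^2\mu},\frac\varphi L)$.*

This covers the constants $\mu,L$ of [LLY22] for SDL-filt, and for SDL-feat without covariates. For SDL-feat with covariates, the extreme eigenvalues of $\Phi\Phi^T$ are $0$ and $1+\|X_{\rm aux}\|_2^2$. The printed constants correspond instead to $1$ and $\max(1,\|X_{\rm aux}\|_2^2)$, and are not valid Hessian bounds in general. The corrected $\mu$ already appears in [LLY23].

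## 5. Concluding Remarks

The truncation error is controlled by three numbers, namely the norms of two blocks of the perturbation and of its auxiliary part. The matrix $F$ acts on these numbers. Its norm $\varphi$ gives the rate, and $|F(1,1,0)|=\sqrt5$ gives the statistical error. We have not determined the largest $\eta$ for which the rank-$r$ condition (5) alone forces unconstrained LPGD to converge. Example B.1 shows that convergence can fail at $\eta=3/7$.

## Appendix A. Proof of main results

### A.1. Proof of Theorem 4.1

**Lemma A.1** (Truncation under two errors). *Let $\operatorname{rank}Z^\star\le r$. For all $E=[E_1,E_2]$ and $N=[N_1,N_2]$ in $\mathcal E$,*
$$\|\Pi_r(Z^\star+E+N)-Z^\star\|\le\varphi\|E\|+\sqrt{5r\|N_1\|_2^2+\|N_2\|^2}.$$

*Proof.* Put $V=E_1+N_1$ and $Y=X^\star+V$. Let $P$ and $Q$ be the orthogonal projections onto the column space of $\Pi_r(Y)$ and the row space of $X^\star$. Both have rank at most $r$. We have $\Pi_r(Y)=PY$, since $PY$ is the unique nearest matrix to $Y$ with columns in the range of $P$. Set
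$$(a,b,\gamma)=\big(\|PV\|,\ \|P^\perp VQ\|,\ \|E_2+N_2\|\big).$$

Since $YQ$ has rank at most $r$, optimality gives $\|P^\perp Y\|^2\le\|YQ^\perp\|^2$. Subtract $\|P^\perp YQ^\perp\|^2$ from both sides and use $X^\star Q^\perp=0$:
$$\|P^\perp YQ\|\le\|PYQ^\perp\|=\|PVQ^\perp\|\le a.$$
Hence $P^\perp X^\star=P^\perp YQ-P^\perp VQ$ has norm at most $a+b$. The two terms on the right of $PY-X^\star=PV-P^\perp X^\star$ are orthogonal, so
$$\|\Pi_r(Z^\star+E+N)-Z^\star\|\le|(a+b,\,a,\,\gamma)|=|F(a,b,\gamma)|. \tag{8}$$

Put $u=(\|PE_1\|,\|P^\perp E_1Q\|,\|E_2\|)$, $s=\sqrt r\,\|N_1\|_2$, and $g=\|N_2\|$. Orthogonality gives $|u|\le\|E\|$. As $P$ and $Q$ have rank at most $r$, the triangle inequality gives $(a,b,\gamma)\le u+(s,s,g)$ coordinatewise. The entries of $F$ are nonnegative, so
$$|F(a,b,\gamma)|\le\big|F\big(u+(s,s,g)\big)\big|\le\varphi|u|+\sqrt{5s^2+g^2}. \tag{9}$$
This proves the lemma. ∎

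**Proof of Theorem 4.1.** Write $T(Z_{t-1})=Z^\star+E+N$, where
$$E=T(Z_{t-1})-T(Z^\star),\qquad N=-\tau[\Delta X^\star,\Delta\Gamma^\star].$$
By A1, the derivative $I-\tau\nabla^2f$ of the gradient step has operator norm at most $\eta$ on the segment from $Z^\star$ to $Z_{t-1}$. Since $\Pi_\Theta$ is nonexpansive, $\|E\|\le\eta e_{t-1}$. Lemma A.1 gives
$$e_t\le\theta e_{t-1}+\tau\sqrt{5r\|\Delta X^\star\|_2^2+\|\Delta\Gamma^\star\|^2},$$
and iterating proves (i).

If $Z^\star$ is stationary, then $T(Z^\star)=Z^\star$, so $e_t\le\theta^te_0$. Taylor's formula and A1 give $f(Z_t)-f(Z^\star)\le\|\nabla f(Z^\star)\|e_t+\frac L2e_t^2$, which proves (ii). ∎

**Remark A.2** (Restricted curvature). Suppose $\Theta=\mathbb R^{d_1\times d_2}\times\mathcal C$ and $\operatorname{rank}Z_0\le r$. Then A1 may be replaced by (5) for all pairs of rank at most $3r$.

To see this, fix $t$, write $Z_{t-1}=[X_{t-1},\Gamma_{t-1}]$, and take $P,Q$ as above. Let $\mathcal S$ be the linear space of all points $[\lambda X_{t-1}+PC+C'Q,\Gamma]$, with $\lambda\in\mathbb R$ and $C,C',\Gamma$ arbitrary. It contains $Z^\star$ and $Z_{t-1}$, and its points have rank at most $3r$. By (5), the Hessian of $f|_{\mathcal S}$ lies between $\mu I$ and $LI$.

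The projections $\Pi_{\mathcal S}$ and $\Pi_\Theta$ act on different factors of $\mathcal E$. Hence $\Pi_{\mathcal S}T(Z)=\Pi_\Theta(Z-\tau\nabla(f|_{\mathcal S})(Z))$ for $Z\in\mathcal S$, and so $\|\Pi_{\mathcal S}E\|\le\eta e_{t-1}$. The three blocks defining $u$ are projections of $E$ onto mutually orthogonal subspaces of $\mathcal S$. Thus $|u|\le\eta e_{t-1}$, which is all that (9) requires. The objective bound follows directly from (5).

### A.2. Proof of Theorem 4.3

Activations are linear in $Z$, so they have norm at most $M$ on each segment in A1. The second derivative of (2) in a direction $(\dot U,\dot B)$ is
$$\sum_{i=1}^n\dot a_i^T\,\nabla_a^2\ell(y_i,a_i)\,\dot a_i+2\nu\|\dot U\|^2+2\xi\|\dot B\|^2,\qquad\dot a_i=\dot U^T\Phi[:,i].$$
By A2, the sum over $i$ lies between $\alpha^-\|\Phi^T\dot U\|^2$ and $\alpha^+\|\Phi^T\dot U\|^2$. Moreover,
$$\lambda_{\min}(\Phi\Phi^T)\|\dot U\|^2\le\|\Phi^T\dot U\|^2\le\lambda_{\max}(\Phi\Phi^T)\|\dot U\|^2.$$
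The direction has squared norm $\|\dot U\|^2+\|\dot B\|^2$, so A1 follows. ∎

## Appendix B. Optimal constants and counterexamples

Nothing in this appendix is needed for Theorem 4.1.

### B.1. Proof of Theorem 4.2

For $x\ge0$ let $h(x)=\max_{|u|\le\eta x}|F(u+(1,1,0))|$. This map of $[0,\infty)$ into itself is $\theta$-Lipschitz, so it has a unique fixed point $c$. Taking $u$ parallel to $(1,1,0)$ for the lower bound and using the triangle inequality for the upper bound, we get
$$\sqrt5+\sqrt{5/2}\,\eta x\le h(x)\le\sqrt5+\varphi\eta x.$$
Setting $x=c$ proves (i).

For (ii), put $s=\tau\sqrt r\,\|\Delta X^\star\|_2$ and $g=\tau\|\Delta\Gamma^\star\|$. By (8) and (9), $e_t\le|F(u+(s,s,g))|$ for some $u$ with $|u|\le\eta e_{t-1}$. Split $u=u'+u''$ with $|u'|\le\eta cs$ and $|u''|\le\eta(e_{t-1}-cs)_+$. The definition of $c$ gives $|F(u'+(s,s,0))|\le cs$. Therefore
$$(e_t-cs)_+\le\theta(e_{t-1}-cs)_++g,$$
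and iterating proves (ii).

For (iii), choose a maximizer $u$ in the definition of $h(c)$. We may take its coordinates nonnegative, since $F$ has nonnegative entries. Put $a=1+u_1$ and $b=1+u_2$. In $\mathbb R^{2r\times2r}\times\mathbb R$, write $J(x,y,z)=[\operatorname{diag}(xI_r,yI_r),\sqrt r\,z]$ and set
$$Z^\star=J(a+b,0,0),\quad Z_0=J(0,a,u_3),\quad\hat Z=J(a-\varepsilon,a,u_3),\quad E=J(-u_2,u_1,u_3).$$
Then $e_0=c\sqrt r$ and $\|E\|\le\eta e_0$. So there is a self-adjoint map $R$ of norm at most $\eta$ with $R(Z_0-Z^\star)=E$, namely a multiple of a reflection or of the identity. Define
$$f(Z)=\tfrac12\|Z-\hat Z\|^2-\tfrac12\langle Z-Z_0,\,R(Z-Z_0)\rangle.$$
This satisfies A1 with $\mu=1-\eta$ and $L=1+\eta$. With $\tau=1$ and no constraint, $T(Z_0)=\hat Z$ and $\Pi_r(\hat Z)=Z_0$. Hence $e_t=c\sqrt r$ for all $t$. Finally,
$$[\Delta X^\star,\Delta\Gamma^\star]=\nabla f(Z^\star)=Z^\star-\hat Z+E=J(1+\varepsilon,-1,0).\qquad∎$$

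### B.2. Counterexamples

In these examples $r=1$, there is no constraint or auxiliary variable, and $D=X-X^\star$. In each one, $X^\star$ is the unique global minimizer of $f$.

**Example B.1** (The printed hypothesis allows cycling). On $3\times3$ matrices let
$$X^\star=\operatorname{diag}(-28,0,0),\qquad f(X)=5\|D\|^2-\tfrac32(\operatorname{tr}D)^2.$$
Every matrix $K$ of rank at most $2$ satisfies $(\operatorname{tr}K)^2\le2\|K\|^2$. So (5) holds at rank $1$ with $\mu=4$ and $L=10$. The stepsize $\tau=1/7$ lies in $(\frac1{2\mu},\frac3{2L})=(\frac18,\frac3{20})$.

Start from $X_0=\operatorname{diag}(0,21,0)$. Since $\nabla f(X)=10D-3(\operatorname{tr}D)I$, we get
$$T(X_0)=\operatorname{diag}(-19,12,21),\qquad X_1=\operatorname{diag}(0,0,21).$$
By symmetry in the last two coordinates, $X_2=X_0$. The iterates never approach $X^\star$.

**Example B.2** (The missing factor in (7)). Let $X^\star=0$, $f(X)=\frac12\|X\|^2$, $\mu=L=1$, and $\tau=3/4$, so that $\rho=1/2$. If $X_0$ has rank $1$ and norm $16$, then $X_1=X_0/4$ and $f(X_1)=8$. The right-hand side of (7) equals $4$.

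**Example B.3** (The threshold $\eta=1/\varphi$). Let $1/\varphi<\eta<1$. On $2\times2$ matrices take
$$X^\star=\operatorname{diag}(1,0),\qquad f(X)=\tfrac12\|D\|^2+\eta D_{11}D_{22},\qquad\tau=1.$$
Then A1 holds with $\mu=1-\eta$ and $L=1+\eta$. For $X_0=\operatorname{diag}(0,\eta)$ we have $T(X_0)=\operatorname{diag}(1-\eta^2,\eta)$. Since $0<1-\eta^2<\eta$, every iterate equals $X_0$.
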